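\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{An Abel--Ruffini Obstruction to Fine-Grid Super-Resolution by Perturbed Reweighted $L_1$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Obstruction to Super-Resolution by Reweighting}
\institute{}
\maketitle

\begin{abstract}
Nonconvex regularizations such as the error function (ERF), minimized by iteratively reweighted $L_1$ (IRL1), are observed to resolve spikes that $L_1$ minimization misses. We ask whether this advantage survives when the grid is refined. Consider $s\ge2$ real spikes, $s\neq4$, with generic locations and amplitudes, observed through their low frequencies. Suppose that $L_1$ minimization fails and that the weights of each iteration are multiplied by a smooth random factor sufficiently close to one. We prove that, with probability tending to one under grid refinement, no fixed number of iterations locates even one spike. The reweighting rule is arbitrary, provided that small entries receive weights near one. The reason is algebraic. In the limit, each iteration solves an equation of degree less than $s$, whereas the spikes are the roots of a general equation of degree $s$. Without a grid, and with one random factor fixed in advance, the conclusion holds for all ERF iterations. For unperturbed weights we prove failure of one-step reweighting, and of all ERF iterations under an additional scale condition. On a fixed grid, IRL1 can halve the two-point resolution limit of $L_1$ but can do no better, up to one grid step.
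\end{abstract}

\section{Introduction}\label{sec:intro}

Many instruments record only the frequencies of a signal below a cutoff $f$. When the signal consists of a few point sources, one may still hope to locate them exactly, which is known as super-resolution. Cand\`es and Fernandez-Granda \cite{CF} proved that $L_1$ minimization does so when $f$ is large and the sources are $2/f$ apart. The constant was later lowered to $1.26$ \cite{FG}. Some separation is necessary, since two spikes of opposite signs at distance less than $1/(2f)$ are not recovered \cite{DP}. None of these statements depends on a computational grid.

Nonconvex regularization is a popular way to go below such limits. Lou, Yin and Xin \cite{LYX} used $L_1$-$L_2$ and capped $L_1$. Guo, Lou, Qin and Yan \cite{GLQY} introduced a regularization based on the error function (ERF) and minimized it by the iteratively reweighted $L_1$ (IRL1) algorithm \cite{CWB}. On a grid of $1000$ points, they found much higher success rates than those of $L_1$. For Gaussian matrices, an advantage of reweighting has been proved for certain amplitude distributions \cite{KXAH}. In super-resolution, however, the grid is only a numerical device. A gain in resolution should therefore persist as the grid becomes finer.

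There is a reason for doubt. IRL1 changes the weights only at sites that an earlier iterate has occupied. To improve on $L_1$, an incorrect iterate must thus land on a correct site. The reweighting methods designed for continuous dictionaries \cite{CMCX,YX} do let the weights vary away from the current support, but we know of no proof that the pointwise rule fails. A correct landing cannot be dismissed as an unlikely accident. The iterates are computed from data that determine the spikes, and $L_1$ minimization itself lands on all of them whenever it succeeds.

This paper identifies an obstruction from Galois theory. The locations of $s$ generic spikes are the roots of a polynomial whose Galois group over the data is the symmetric group. We show that the new sites of an incorrect iterate, apart from some that move freely with the weights, are the roots of a polynomial of degree less than $s$. Unless $s=4$, no succession of such equations yields a root of the general equation of degree $s$. Our results are the following.
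\begin{enumerate}
\item[(a)] Take a generic signal with $s\ge2$ spikes, $s\ne4$, on which $L_1$ fails, and perturb the weights of each iteration by a sufficiently small smooth random factor. As the grid is refined, any fixed number of iterations misses every spike with probability tending to one (Theorem~\ref{thm:main}). This covers IRL1 for ERF, log-sum, transformed $L_1$, capped $L_1$, SCAD and MCP, and the difference-of-convex algorithm for $L_1$-$L_2$. It even covers rules that know the signal.
\item[(b)] For the same signals and the gridless ERF iteration, one small random factor fixed in advance suffices. Almost surely, no iterate ever contains a true spike (Theorem~\ref{thm:gridless}).
\item[(c)] Without perturbation, for generic signals with $s\le f$ on which $L_1$ fails, one-step reweighting fails on all fine grids. So do all ERF iterations if the ERF parameter is small compared with one spike and large compared with the smallest entries of the $L_1$ solution (Theorem~\ref{thm:exact}).
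\item[(d)] On a fixed grid, ERF reweighting resolves two spikes at any distance above $1/(4f)$ if the parameter and the amplitude ratio are small enough. No IRL1 rule resolves opposite spikes closer than this, up to half a grid step (Theorem~\ref{thm:two}).
\end{enumerate}
The failure belongs to the algorithm. For $s\le f$ and a small parameter, the ERF model itself is exact on all fine grids (Proposition~\ref{prop:model}).

Galois groups have been used to rule out exact algorithms in geometric optimization \cite{Bajaj} and in graph drawing \cite{BDEG}; the latter work considers towers of equations of bounded degree. Our use of a perturbation follows the genericity arguments of convex optimization, see e.g.\ \cite{BDL}. The passage from fine grids to measures was studied for $L_1$ in \cite{DP,DP2}.

Section~\ref{sect:prelim} describes the model and the class of algorithms. Section~\ref{sect:obstruction} develops the algebraic obstruction, and Section~\ref{sect:alg} applies it. Two-point resolution is treated in Section~\ref{sect:two}, and Section~\ref{sect:conclude} lists what remains open.

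\section{Preliminaries}\label{sect:prelim}

Let $\T\subset\C$ be the unit circle, with arc length normalized to total length one. We write $\cT_d$ for the space of Laurent polynomials $\sum_{|l|\le d}a_l\zeta^l$ that are real on $\T$. The cutoff $f\ge2$ is fixed, and $m=2f+1$ is the number of real measurements. Measures are real, and $\|\cdot\|_1$ is the total variation. A vector $\vy$ on the grid $G_N$ of $N$-th roots of unity, $N\ge m$, is identified with the measure $\sum_t y(t)\delta_t$.

\subsection{Super-resolution model}

We write $\nu\sim\mu$ if two measures have the same integral against every element of $\cT_f$. By the Vandermonde determinant, $\nu\sim\mu$ implies $\nu=\mu$ when the two supports have at most $m$ points altogether. The signal is
\[
\mu=\sum_{j=1}^s c_j\delta_{\zeta_j},
\]
with distinct $\zeta_j\in\T$ and nonzero $c_j\in\R$. Moving each $\zeta_j$ to a nearest grid point $\zeta_{j,N}$ gives the ground truth $\vx_N$ on $G_N$. The data are the exact low frequencies of $\vx_N$, so there is neither noise nor basis mismatch.

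\begin{definition}
The signal $\mu$ is \emph{generic} if $\zeta_1,\dots,\zeta_s,c_1,\dots,c_s$ are algebraically independent over $\Q$. We say that \emph{$L_1$ fails with margin $\epsilon>0$} if
\begin{equation}\label{eq:margin}
\|\mu\|_1>(1+\epsilon)\min_{\nu\sim\mu}\|\nu\|_1 .
\end{equation}
\end{definition}
Lebesgue-almost every signal is generic. If $\mu$ does not minimize the total variation for its data, then \eqref{eq:margin} holds for all small $\epsilon$.

The ERF regularization of \cite{GLQY} is
\[
J_\sigma(\vy)=\sum_t\int_0^{|y(t)|}e^{-\tau^2/\sigma^2}d\tau=\frac{\sigma\sqrt\pi}{2}\sum_t\erf\big(|y(t)|/\sigma\big),
\]
and the ERF model minimizes $J_\sigma(\vy)$ subject to $\vy\sim\vx_N$.

\subsection{Reweighting schemes}

We consider iterations of the form
\begin{equation}\label{eq:scheme}
\vx^k\in\arg\min_{\vy\sim\vx_N}\ \sum_{t\in G_N}\omega_k(t)\big[w_k^+(t)\,y(t)_++w_k^-(t)\,y(t)_-\big],\qquad k\ge1,
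\end{equation}
where $w_k^\pm\ge0$ and $y_\pm=\max\{\pm y,0\}$. This linear program has a minimizer with at most $m$ nonzero entries, and $\vx^k$ always denotes such a minimizer. All choices are assumed measurable. The \emph{ERF iteration} is the case
\[
\omega_k=1,\qquad w_1^\pm=1,\qquad w_k^\pm(t)=\exp\big(-x^{k-1}(t)^2/\sigma^2\big).
\]
By concavity, $J_\sigma(\vx^k)$ does not increase along it.

\begin{definition}\label{def:scheme}
The scheme \eqref{eq:scheme} is \emph{local} if $w_1^\pm=1$ and, for $k\ge2$,
\[
|w_k^\pm(t)-1|\le\psi_k\Big(\max_{j<k}|x^j(t)|\Big),
\]
where $\psi_k$ does not depend on $N$, is continuous at $0$, and vanishes there. It is \emph{unperturbed} if $\omega_k=1$. It is \emph{$\epsilon$-perturbed} if each $\omega_k$ is drawn from a fixed probability density on $\{\omega\in\cT_m:1\le\omega\le1+\epsilon\}$, independently of the earlier iterations and of $w_k^\pm$.
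\end{definition}

If $\Phi$ is concave and nondecreasing with $0<\Phi'(0+)<\infty$, then the IRL1 weights $\Phi'(|x^{k-1}(t)|)/\Phi'(0+)$ are local. The parameters of $\Phi$ may change with $k$, but not with $N$. The difference-of-convex algorithm for $L_1$-$L_2$ \cite{LYX} has $w_k^\pm(t)=1\mp x^{k-1}(t)/\|\vx^{k-1}\|_2$. It is local when the data of $\mu$ are nonzero, because $\|\vx^{k-1}\|_2\ge\|\vx^{k-1}\|_1/\sqrt m$ is then bounded below. Definition~\ref{def:scheme} also allows the weights to depend on $\mu$.

By linear programming duality, there is $q_k\in\cT_f$ such that, on $G_N$,
\begin{equation}\label{eq:dual}
-w_k^-\le \frac{q_k}{\omega_k}\le w_k^+,\qquad
\frac{q_k(t)}{\omega_k(t)}=\pm w_k^\pm(t)\quad\text{if }\pm x^k(t)>0 .
\end{equation}
For a local scheme, $|q_k|\le\omega_k$ at all but $km$ grid points. Hence $q_k$ stays bounded as $N\to\infty$, and any limit $(q,\omega)$ of $(q_k,\omega_k)$ satisfies $|q|\le\omega$ on all of $\T$.

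\subsection{Prony's formula and exactness of the model}

Let $U\subset\T$ have $K$ points, and let $\gamma_l=\sum_{u\in U}\beta_uu^l$ with complex $\beta_u\neq0$. The Hankel matrix $(\gamma_{i+j})_{0\le i,j<K}$ is invertible, being a product of two Vandermonde matrices and a diagonal one. The polynomial $\prod_{u\in U}(\zeta-u)=\zeta^K+\sum_{j<K}e_j\zeta^j$ satisfies Prony's equations
\begin{equation}\label{eq:prony}
\sum_{j<K}\gamma_{i+j}e_j=-\gamma_{i+K},\qquad 0\le i<K .
\end{equation}
Its coefficients therefore belong to $\Q(\gamma_0,\dots,\gamma_{2K-1})$. We first record an elementary consequence.

\begin{proposition}\label{prop:model}
Let $s\le f$. There is $\sigma_0>0$, depending on $\mu$ and $f$, such that $\vx_N$ is the unique solution of the ERF model for $\sigma\le\sigma_0$ and all large $N$.
\end{proposition}

\begin{proof}
Let $\vy\sim\vx_N$ with $J_\sigma(\vy)\le J_\sigma(\vx_N)$. Choose $R$ with $(s+1)\erf(R)>s$ and write $\vy=\vy'+\vy''$, where $\vy'$ collects the entries of magnitude above $R\sigma$. Then $\vy'$ has at most $s$ entries. With $M=\|\vy''\|_1$ we have $J_\sigma(\vy'')\ge e^{-R^2}M$, so $M=O(\sigma)$.

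The data of $\vy'$ differ from those of $\vx_N$ by $O(M)$. Near the data of $\mu$ the $s\times s$ Hankel matrix is invertible, so \eqref{eq:prony} gives the sites and amplitudes as Lipschitz functions of the data. Thus the amplitudes of $\vy'$ are $c_j+O(M)$. With $c=\min_j|c_j|/2$, we obtain
\[
0\ge J_\sigma(\vy)-J_\sigma(\vx_N)\ge\big(e^{-R^2}-O(e^{-c^2/\sigma^2})\big)M .
\]
For small $\sigma$ this forces $M=0$, and then $\vy=\vx_N$ because $2s\le m$. \qed
\end{proof}

\section{Algebraic obstruction}\label{sect:obstruction}

In this section $\mu$ is generic and satisfies \eqref{eq:margin}. Let
\[
F=\Q(\zeta_1,\dots,\zeta_s,c_1,\dots,c_s).
\]
The symmetric group $S_s$ acts on $F$ by permuting the pairs $(\zeta_j,c_j)$. Denote the fixed field by $F_0$. By Artin's theorem \cite[Chapter VI]{Lang}, the polynomial $D(\zeta)=\prod_j(\zeta-\zeta_j)$ has Galois group $S_s$ over $F_0$. The data are described by the functional
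\[
\Lambda(P)=\sum_{j=1}^s c_j\zeta_j^{-f}P(\zeta_j),\qquad\deg P<m,
\]
whose values on monomials lie in $F_0$.

\subsection{The degree of one iteration}

The next definition describes the limit of one iteration. The set $O$ stands for the old sites and $U$ for the new ones.

\begin{definition}\label{def:step}
Let $O\subset\T$ be finite. A \emph{step from $O$} consists of a set $U\subset\T\setminus O$ of $K$ points, nonzero real numbers $z_u$ for $u\in U$, and a monic polynomial $E$ of degree $r\le m-K$ with all roots in $O$, such that:
\begin{enumerate}
\item[(i)] $\Lambda(Eg)=\sum_{u\in U}z_uu^{-f}E(u)g(u)$ for all polynomials $g$ of degree less than $m-r$;
\item[(ii)] some $q\in\cT_f$ satisfies $|q|\le1+\epsilon$ on $\T$ and $q(u)\sign(z_u)\ge1$ on $U$.
\end{enumerate}
The \emph{freedom} of the step is $d=\max\{r+2K-m,0\}$. Note that $d\le K$.
\end{definition}

\begin{lemma}\label{lem:degree}
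In any step, let $U'\subset U$ be any subset of $d$ points. Then $U\setminus U'$ is the set of roots of a polynomial of degree less than $s$ with coefficients in $F_0(O,U')$.
\end{lemma}

\begin{proof}
Put $U''=U\setminus U'$, $K''=K-d$ and $\tilde E=E\prod_{u\in U'}(\zeta-u)$. The definition of $d$ gives $2K''\le m-r-d$. Hence (i) yields
\begin{equation}\label{eq:moments}
\Lambda(\tilde E\zeta^l)=\sum_{j=1}^sc_j\zeta_j^{-f}\tilde E(\zeta_j)\,\zeta_j^l=\sum_{u\in U''}z_uu^{-f}\tilde E(u)\,u^l,\qquad0\le l<2K''.
\end{equation}
These numbers lie in $F_0(O,U')$, and $z_u\tilde E(u)\ne0$ on $U''$. By \eqref{eq:prony}, the polynomial $\prod_{u\in U''}(\zeta-u)$ has its coefficients in that field.

Suppose that $K''\ge s$. The two sums in \eqref{eq:moments} then involve at most $2K''$ points altogether, so they agree term by term by the Vandermonde determinant. Thus $U''=\supp\mu$ and $z_{\zeta_j}=c_j$. For any $\nu\sim\mu$, condition (ii) now gives
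\[
\|\mu\|_1\le\int q\,d\mu=\int q\,d\nu\le(1+\epsilon)\|\nu\|_1,
\]
which contradicts \eqref{eq:margin}. \qed
\end{proof}

Thus a step could solve an equation of degree $s$ only if $L_1$ minimization were already within the margin of success.

\subsection{Successive iterations}

\begin{proposition}\label{prop:galois}
Let $s\ge2$ and $s\ne4$. For $k=1,2,\dots$, let $U_k$ be the new set of a step from $O_k=U_1\cup\dots\cup U_{k-1}$, with freedom $d_k$. Assume that each $U_k$ contains $d_k$ points that are algebraically independent over $F(O_k)$. Then no $U_k$ meets $\supp\mu$.
\end{proposition}

\begin{proof}
Let $\Gamma=S_2$ if $s=2$, and let $\Gamma$ be the alternating group $A_s$ otherwise. Since $s\neq4$, this is a transitive simple group of order greater than $(s-1)!$. Call a field $L\supset F_0$ \emph{good} if the Galois group of $D$ over $L$ contains $\Gamma$. The field $F_0$ is good.

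A purely transcendental extension does not change the Galois group, so it preserves goodness. Next let $L$ be good, and let $L'$ be the splitting field over $L$ of a polynomial of degree less than $s$. The group of $D$ over $L'$ is a normal subgroup of its group over $L$, of index at most $[L':L]\le(s-1)!$. Its intersection with $\Gamma$ is therefore normal in $\Gamma$ and has index less than $|\Gamma|$. By simplicity the intersection is $\Gamma$, so $L'$ is good.

By the assumption and Lemma~\ref{lem:degree}, $F_0(O_{k+1})$ is obtained from $F_0(O_k)$ by one extension of each kind. All these fields are thus good. The polynomial $D$ is irreducible over them, and so none contains a root of $D$. \qed
\end{proof}

\section{Algorithms}\label{sect:alg}

We now apply the obstruction to reweighting, first on fine grids and then without a grid. Unperturbed weights are discussed last.

\subsection{Perturbed weights on fine grids}

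\begin{theorem}\label{thm:main}
Let $\mu$ be generic with $s\ge2$ and $s\ne4$, and suppose that $L_1$ fails with margin $\epsilon$. Consider any local $\epsilon$-perturbed scheme. For every fixed $k$ and every sequence $\delta_N\to0$,
\[
\sum_{t:\ \dist(t,\supp\mu)\le\delta_N}|x^k(t)|\longrightarrow0\qquad\text{in probability as }N\to\infty .
\]
In particular, for every $\eta<1$, the probability that $\|\vx^k-\vx_N\|_2\le\eta\|\vx_N\|_2$ tends to zero.
\end{theorem}

\begin{proof}
We show that the iterations converge to steps, and that the perturbation supplies the independence required by Proposition~\ref{prop:galois}.

\emph{Passing to the limit.} Fix the number of iterations. For each iteration $k$, consider all sets of at most $m$ sites taken from the earlier supports. On each such set, consider all functions whose value at every site $t$ is $w_k^+(t)$ or $-w_k^-(t)$. Let $Y_k$ list the divided differences of these functions with respect to the complex variable $\zeta$. Its length is bounded independently of $N$, and it is determined before $\omega_k$ is drawn.

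Record $Y_k$, $\omega_k$, $q_k$, and the sites and entries of $\vx^k$, padding the lists to fixed lengths. We regard the entries of $\vx^k$ as points of $[-\infty,\infty]$ and those of $Y_k$ as points of the Riemann sphere. The whole record lies in a compact metric space. Every subsequence of $N$ thus has a further subsequence along which the record converges in law. By Skorokhod's representation theorem, we may assume that it converges almost surely.

Let $\Omega_k$ be the countable field generated over $F$ by the limit sites of the iterations before $k$ and by the finite entries of the limit of $Y_k$. Independence is preserved by convergence in law. So the limit of $\omega_k$ is independent of these generators, and it has a density. Almost surely, its $2m+1$ coefficients are algebraically independent over $\Omega_k$.

Fix an outcome with this property for every $k$. It suffices to show that each site converging to a point of $\supp\mu$ carries an entry converging to zero. After passing to a subsequence, the sizes of the supports, the signs, and the coincidences between recorded sites do not depend on $N$.

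\emph{Each iteration converges to a step.} We define $U_k$ and $O_k=\bigcup_{j<k}U_j$ inductively, maintaining the following property:
\begin{equation}\label{eq:old}
t_N\to p\notin O_k\quad\Longrightarrow\quad x^j(t_N)\to0\ \text{ for all }j<k .
\end{equation}
Write $q$ and $\omega$ for the limits of $q_k$ and $\omega_k$, so that $|q|\le\omega\le1+\epsilon$. Group the sites of $\vx^k$ into clusters according to their limit point $p$. By \eqref{eq:dual}, the terms $q_k(t)x^k(t)$ are nonnegative, and their sum $\int q_k\,d\vx_N$ is bounded. Hence a cluster with $q(p)\ne0$ has bounded mass, and its entries eventually have the sign of $q(p)$. There are three cases.
\begin{enumerate}
\item[1.] Let $p\notin O_k$. By \eqref{eq:old} and locality, the weights on the cluster tend to one, so $|q(p)|=\omega(p)$. Let $z_p$ be the limit of the sum of its entries. Let $U_k$ consist of those $p$ with $z_p\neq0$. Then \eqref{eq:old} holds for $k+1$. Since $|q|\le\omega$, the function $q-\sign(z_u)\omega$ vanishes to order at least two at each $u\in U_k$.
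\item[2.] Let $p\in O_k$ and $q(p)\neq0$. At a site of the cluster, $q_k/\omega_k$ equals $\pm1$ or an entry of $Y_k$. Hence $h_p=q(p)/\omega(p)$ lies in $\Omega_k$. Put $r_p=1$.
\item[3.] Let $p\in O_k$ and $q(p)=0$. The active weights on the cluster tend to zero, so all its sites belong to earlier supports. Let $r_p$ be their number. The divided differences of $q_k/\omega_k$ over these sites are entries of $Y_k$. They converge to the first $r_p$ Taylor coefficients of $q/\omega$ at $p$. The corresponding Taylor polynomial $h_p$ thus lies in $\Omega_k[\zeta]$.
\end{enumerate}

Let $E=\prod_p(\zeta-p)^{r_p}$, where $p$ runs over the clusters of cases 2 and 3. Put $r=\deg E$ and $K=|U_k|$. Then $r+K\le m$, because $\vx^k$ has at most $m$ sites.

Form $E_N$ from $E$ by replacing each multiple root of case 3 with the actual sites of its cluster. For $\deg g<m-r$, integrate $\zeta^{-f}E_Ng$ against $\vx^k$ and against $\vx_N$; the results agree. Clusters of case 3 contribute zero. Those of case 2 contribute $o(1)$, since their mass is bounded and $E(p)=0$. In the limit we obtain condition (i) of Definition~\ref{def:step}. Condition (ii) follows from case 1. We therefore have a step from $O_k$.

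\emph{The new sites use all their freedom.} The pair $(q,\omega)$ satisfies
\begin{equation}\label{eq:jets}
\begin{aligned}
&q-h_p\omega\ \text{ vanishes to order at least } r_p\text{ at each root }p\text{ of }E,\\
&q-\sign(z_u)\omega\ \text{ vanishes to order at least }2\text{ at each }u\in U_k .
\end{aligned}
\end{equation}
These are $r+2K$ homogeneous linear equations, over $\Omega_k(U_k)$, in the $m+(2m+1)$ coefficients of $q$ and $\omega$. They are independent by Hermite interpolation. Indeed, since $r\le m$, a suitable $q$ gives the first $r$ linear forms arbitrary values. Since $r+2K\le2m$, we can then adjust the other $2K$ forms by an $\omega$ that vanishes to order $r_p$ at each $p$.

The solution space of \eqref{eq:jets} thus has dimension $2m+1-(r+2K-m)$. This number bounds the transcendence degree of the coefficients of $\omega$ over $\Omega_k(U_k)$. Over $\Omega_k$ their transcendence degree is $2m+1$. Hence $\Omega_k(U_k)$ has transcendence degree at least $r+2K-m$ over $\Omega_k$. In other words, $U_k$ contains $d_k$ points that are algebraically independent over $\Omega_k\supset F(O_k)$.

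Proposition~\ref{prop:galois} shows that $O_{k+1}$ does not meet $\supp\mu$, and \eqref{eq:old} completes the proof. \qed
\end{proof}

The perturbation enters only in the last part of the proof. It keeps the free sites from being placed at points determined by the signal. In terms of success rates, the theorem reads as follows.

\begin{corollary}
Let $s\ge2$ and $s\neq4$. Draw the locations and amplitudes of $\mu$ from a probability density, independently of the perturbations. Declare success if one of the first $k$ iterates has relative $L_2$ error at most $1/2$. For every fixed $k$ and every local $\epsilon$-perturbed scheme,
\[
\limsup_{N\to\infty}\ \mathbb P(\text{success})\le\mathbb P\Big(\|\mu\|_1\le(1+\epsilon)\min_{\nu\sim\mu}\|\nu\|_1\Big).
\]
As $\epsilon\to0$, the right-hand side decreases to the probability that $\mu$ solves the gridless $L_1$ problem.
\end{corollary}

\begin{proof}
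Apply Theorem~\ref{thm:main} to each generic signal satisfying \eqref{eq:margin}, and use dominated convergence. \qed
\end{proof}

\subsection{Gridless formulation}

Without a grid, the perturbation need not be redrawn and the number of iterations need not be bounded. Let $\omega$ be a random Fourier series whose real coefficients are independent and have densities. Assume that, almost surely, $\omega$ is $C^2$ and $1\le\omega\le1+\epsilon$. Starting from $\mu^0=0$, set
\begin{equation}\label{eq:gridless}
\mu^k\in\arg\min_{\nu\sim\mu}\int W_k\,d|\nu|,\qquad W_k(t)=\omega(t)\exp\big(-\mu^{k-1}(\{t\})^2/\sigma^2\big).
\end{equation}
By Carath\'eodory's theorem there is a minimizer with at most $m$ atoms, and $\mu^k$ is any such minimizer. The optimal value is a norm of the data. A supporting functional of this norm gives $q_k\in\cT_f$ with $|q_k|\le W_k$ on $\T$ and $q_k=W_k\sign(\mu^k)$ on $\supp\mu^k$.

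\begin{theorem}\label{thm:gridless}
Let $\mu$ be generic with $s\ge2$ and $s\ne4$, and suppose that $L_1$ fails with margin $\epsilon$. Fix $\sigma>0$. Almost surely, $\supp\mu^k\cap\supp\mu=\emptyset$ for all $k\ge1$ in \eqref{eq:gridless}.
\end{theorem}

\begin{proof}
Let $U_j$ consist of the $K_j$ atoms of $\mu^j$ that occur in no earlier iterate. Let $E$ be the monic polynomial whose roots are its other $r_j$ atoms. This is a step from $O_j$; call its freedom $d_j$.

Fix $k$, and put $d=\sum_{j\le k}d_j$ and $n=\sum_{j\le k}K_j$. Let $\vu\in\T^n$ list the distinct atoms of the first $k$ iterates. There are finitely many possibilities for the signs and for which atoms belong to which iterate, so we fix one. The amplitudes solve linear systems of full column rank. Through the least-squares formula, they and the exponential factors in \eqref{eq:gridless} are smooth functions of $\vu$.

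Let $j_{\vu}\omega\in\R^{2n}$ list the values and first derivatives of $\omega$ at $\vu$. On $U_j$, they agree up to sign with those of $q_j$. The values of $q_j$ at the $r_j$ old atoms are determined by $\vu$ and by the values of $\omega$ on $O_j$. If $d_j>0$, this leaves $m-r_j=2K_j-d_j$ parameters for $q_j$. If $d_j=0$, we use the $2K_j$ entries of $j_{\vu}\omega$ themselves as parameters. By induction on $j$, the vector $j_{\vu}\omega$ is locally a smooth function of $\vu$ and of $2n-d$ real parameters.

Condition on the Fourier coefficients of $\omega$ of degree greater than $n$, and let $\theta\in\R^{2n+1}$ collect the others. Hermite interpolation and the $C^2$ assumption express $\theta$ locally as a $C^1$ function of $\vu$, of $j_{\vu}\omega$, and of one more parameter. Consequently, if $\vu$ is confined to a real algebraic set of dimension less than $d$, then $\theta$ is confined to a Lebesgue null set.

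Suppose that $\vu$ has transcendence degree less than $d$ over $F$. It then lies in one of countably many complex varieties of dimension less than $d$. Each meets $\T^n$ in a set of real dimension less than $d$, as a Cayley transform shows. This event therefore has probability zero.

On the other hand, by Lemma~\ref{lem:degree}, $U_j$ has transcendence degree at most $d_j$ over $F(O_j)$. Almost surely, equality must hold for every $j\le k$. Proposition~\ref{prop:galois} now applies, and we take a countable union over $k$. \qed
\end{proof}

\subsection{Unperturbed weights}

For $\omega_k=1$ we prove two restricted statements, which also allow $s=4$. We need the Bernstein--Szeg\H{o} inequality \cite[Theorem 5.1.3]{BE} in the following form. For nonzero $q\in\cT_f$, the function $\arcsin(q/\|q\|_\infty)$ is $2\pi f$-Lipschitz on $\T$. Applied at the grid point nearest to a maximum of $|q|$, it gives
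\begin{equation}\label{eq:sup}
|q|\le1\text{ on }G_N\quad\Longrightarrow\quad\|q\|_\infty\le1/\cos(\pi f/N).
\end{equation}

\begin{theorem}\label{thm:exact}
Let $\mu$ be generic with $s\le f$, and suppose that it does not minimize the total variation for its data.
\begin{enumerate}
\item[(a)] For every unperturbed local scheme, $x^1(\zeta_{j,N})\to0$ for each $j$, and $\vx^2\neq\vx_N$ for all large $N$.
\item[(b)] There is $\kappa>0$, depending only on $f$, with the following property. Let $\sigma\le\kappa|c_1|\prod_{j>1}|\zeta_1-\zeta_j|$ and let $N$ be large. If $\vx^1$ is within $L_1$ distance $\sigma/2$ of an $(m-s)$-sparse vector, then the ERF iteration satisfies $x^k(\zeta_{1,N})=0$ for all $k\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $(\nu,q)$ be a limit of $(\vx^1,q_1)$ along a subsequence, and put $U=\supp\nu$ and $e=m-|U|\ge0$. We have $\nu\sim\mu$, $|q|\le1$, and $q=\sign\nu$ on $U$. So $\nu$ minimizes the total variation, and $\nu\ne\mu$. Nearby entries of $\vx^1$ have the same sign and cannot cancel in the limit. For the first claim it therefore suffices to show that $U\cap\supp\mu=\emptyset$.

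The polynomial $q$ is not constant. Otherwise $\nu$ would have one sign, and integrating $\prod_j|\zeta-\zeta_j|^2\in\cT_f$ would give $U\subset\supp\mu$, hence $\nu=\mu$.

Consider the field generated over $\Q$ by $U$ and the coefficients of $q$, and let $\partial$ be a derivation of it. At $u\in U$ we have $q(u)=\pm1$ and $q'(u)=0$. So the Laurent polynomial $\partial q$, obtained by applying $\partial$ to the coefficients, vanishes on $U$. Moreover, $\partial q$ determines $\partial$, since the points of $U$ are algebraic over those coefficients. The derivations thus form a space of dimension at most $e$. It follows that $\Q(U)$ has transcendence degree at most $e$.

Suppose that exactly $\ell$ spikes lie in $U$. Then $\ell<s$, since $\nu\neq\mu$ and $|U|\le m$. With $P=\prod_{u\in U}(\zeta-u)$, the relation $\nu\sim\mu$ gives
\[
\sum_{j:\ \zeta_j\notin U}c_j\zeta_j^{-f}P(\zeta_j)\zeta_j^l=0,\qquad0\le l<e .
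\]
The Vandermonde determinant shows that $e<s-\ell$ and that these are $e$ independent linear relations among the $c_j$. The set $U$, the remaining locations, and the amplitudes therefore contribute at most $e$, $s-\ell$, and $s-e$ to the transcendence degree. Genericity gives $2s\le2s-\ell$, so $\ell=0$.

By locality, $w_2^\pm(\zeta_{j,N})\to1$. If $\vx^2=\vx_N$ along a subsequence, a limit $q$ of $q_2$ has $|q|\le1$ and $q(\zeta_j)=\sign(c_j)$. Then $\mu$ minimizes the total variation, a contradiction.

(b) Choose $R\ge1$ with $m(1-\erf R)\le1/3$, and let $H_k$ be the set of sites where $|x^k(t)|\ge R\sigma$. We have
\[
\frac{2}{\sigma\sqrt\pi}J_\sigma(\vx^k)\le\frac{2}{\sigma\sqrt\pi}J_\sigma(\vx^1)\le m-s+\frac1{\sqrt\pi}<m-s+\frac23 ,
\]
and hence $|H_k|\le m-s$. Integrate
\[
\zeta^{-f}\prod_{p\in H_k}(\zeta-p)\prod_{j>1}(\zeta-\zeta_{j,N})
\]
against $\vx^k$ and $\vx_N$. For large $N$, uniformly in $k$, we get
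\[
\frac{|c_1|}2\prod_{j>1}|\zeta_1-\zeta_j|\prod_{p\in H_k}|\zeta_{1,N}-p|\le2^{m-1}mR\sigma .
\]
If $\kappa$ is small enough, $H_k$ must contain a site $p$ within distance $1/(60f)$ of $\zeta_{1,N}$.

The next weight at $p$ is at most $e^{-1}$. For $N\ge3f$, \eqref{eq:sup} gives $\|q_{k+1}\|_\infty\le2$, so $q_{k+1}$ is $4\pi f$-Lipschitz. Hence
\[
|q_{k+1}(\zeta_{1,N})|\le e^{-1}+\pi/15<e^{-1/4}.
\]
If $|x^k(\zeta_{1,N})|\le\sigma/2$, the next weight at $\zeta_{1,N}$ is at least $e^{-1/4}$, and \eqref{eq:dual} forces $x^{k+1}(\zeta_{1,N})=0$. Part (a) starts the induction. \qed
\end{proof}

Part (b) concerns the choice of $\sigma$ that reweighting is meant for, above the small spurious entries and below a true spike. A large entry close to that spike then prevents the correct site from being used.

\section{Two-point resolution}\label{sect:two}

On a fixed grid, reweighting does improve on $L_1$. For two spikes the extent of the improvement can be determined.

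\begin{theorem}\label{thm:two}
Fix $N\ge m$. Let $\vx=\delta_{t_1}-\rho\delta_{t_2}$, where $\rho>0$ and $t_1,t_2\in G_N$ are at distance $\Delta>0$.
\begin{enumerate}
\item[(a)] If $\Delta<\frac1{2f}-\frac1N$, then $\vx$ is not an $L_1$ minimizer.
\item[(b)] Let $\Delta<\frac1{4f}-\frac1{2N}$. Consider any unperturbed scheme with $w_1^\pm=1$ whose later weights lie in $[0,1]$ and equal one off the support of the previous iterate. Then no iterate equals $\vx$.
\item[(c)] If $\Delta>\frac1{4f}$, there is $c>0$ such that the ERF iteration gives $\vx^2=\vx$ whenever $\sigma\le c$ and $\rho\le c\sigma$. For each such $\sigma$ and $\rho$, this remains true for the $\epsilon$-perturbed iteration with $\epsilon$ small enough.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $|q|\le1$ on $G_N$. By \eqref{eq:sup}, at a point where $q=1$ we have $\arcsin(q/\|q\|_\infty)\ge\pi/2-\pi f/N$. Such a point, and likewise one where $q=-1$, is at distance at least $\frac1{4f}-\frac1{2N}$ from every zero of $q$. A dual polynomial for $L_1$ would have $q(t_1)=1$ and $q(t_2)=-1$, which proves (a).

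For (b), let $k$ be the first index with $\vx^k=\vx$. Then $k>1$ by (a). Since $\vx^{k-1}\ne\vx$ has at most $m$ sites, its support cannot contain both spikes. So $|q_k|=1$ at one spike. At the other, $q_k$ is zero or has the opposite sign. This contradicts the distance bound above.

For (c), the smallest integer $l$ with $l\Delta>1/4$ satisfies $l\le f$ and $\cos(2\pi l\Delta)<0$. We can therefore choose positive $a_0,\dots,a_f$ with sum one such that $p(\tau)=\sum_la_l\cos(2\pi l\tau)$ vanishes at $\Delta$. Note that $p(0)=1$ and $|p|<1$ elsewhere on the circle.

The translate of $p$ centered at $t_1$ is a strict dual certificate for $\delta_{t_1}$ on the finite grid. It gives $\|\vx^1-\delta_{t_1}\|_1\le C(\rho+\epsilon)$, where $C$ depends on $N$ and $p$, and $\epsilon=0$ in the unperturbed case. For small $c$ and $\epsilon$, the second weights $W=\omega_2w_2^\pm$ are thus arbitrarily close to $0$ at $t_1$ and to $1$ elsewhere.

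The translate of $-p$ centered at $t_2$ vanishes at $t_1$ and equals $-1$ at $t_2$. A small correction yields $q\in\cT_f$ with $q(t_1)=W(t_1)$, $q(t_2)=-W(t_2)$, and $|q|<W$ at all other grid points. Hence $\vx$ is the unique minimizer in the second iteration. \qed
\end{proof}

The constant in part (c) depends on the grid, and the gain disappears under refinement even without perturbation. Let $\mu=a\delta_{\zeta_1}-b\delta_{\zeta_2}$ be generic, with
\[
\dist(\zeta_1,\zeta_2)<\frac1{2f},\qquad0<2b\le\sigma\le\kappa a|\zeta_1-\zeta_2| .
\]
By the Bernstein--Szeg\H{o} inequality, $\mu$ does not minimize the total variation. Since $\vx^1$ has sum $a-b$ and norm at most $a+b$, its negative entries have total mass at most $b$.

A nonzero vector with zero data has at least $f+1$ negative entries. Otherwise, integrating $\prod_t|\zeta-t|^2$, with $t$ running over its negative sites, would show that it has no positive entry, although its entries sum to zero. Applied to $\vx^1-\vx_N$, this shows that $\vx^1$ has at least $f\ge2$ negative entries. Removing them leaves an $(m-2)$-sparse vector. Theorem~\ref{thm:exact}(b) therefore applies: on every sufficiently fine grid, the ERF iteration never recovers this pair.

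\section{Conclusions and future works}\label{sect:conclude}

For generic signals with $s\ge2$ spikes, $s\ne4$, a bounded number of local reweightings gives no advantage over $L_1$ that survives both grid refinement and small smooth perturbations of the weights. No choice of local rule avoids this, although the ERF model is exact for $s\le f$ and small $\sigma$. The results do not contradict the experiments of \cite{GLQY}, since a gain on a fixed grid is real by Theorem~\ref{thm:two}. Nor do they apply to methods that move the sites or change the weights between them, such as \cite{CMCX,YX}.

Three questions remain open. First, our general theorem needs the perturbation; for unperturbed weights we have proved only the cases in Theorem~\ref{thm:exact}. Second, the Galois argument does not cover $s=4$, because the quartic can be solved by quadratic and cubic equations. We do not know whether a reweighting rule can exploit this. Third, the proofs give no rate in $N$. A quantitative version would show how fine the grid can be before the advantage of reweighting is lost.

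\end{document}
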